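# A dichotomy for the generic convergence of methods for solving stochastic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad, Reich and Zaslavski proved that the powers of the mean of a generic measurable family of bounded nonexpansive mappings converge uniformly. They treated unconstrained families and families which fix a convex nonexpansive retract. We settle this question for families with values in any convex, pointwise closed semigroup of bounded nonexpansive self-mappings of a closed convex set in a Banach space. If the semigroup contains an idempotent $Q$ with $QCQ=Q$ for all its members $C$, then the powers converge uniformly and stably outside a $\sigma$-porous set of families. Otherwise they converge uniformly only on a meager set. The first alternative always holds in reflexive spaces, while every nonreflexive space has an equivalent norm for which the second one occurs. In particular, in a reflexive space the prescribed set need be neither convex nor a retract, provided that some bounded nonexpansive mapping fixes it pointwise. In the space $c$ the retract assumption cannot be omitted.

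**Keywords.** Baire category; Convex semigroup; Nonexpansive retract; Porous set; Reflexivity; Stochastic feasibility problem.

## 1. Introduction and background

Throughout the paper, $X$ is a real Banach space, $K\subset X$ is nonempty, closed and convex, and $(\Omega,\mathscr A,\mu)$ is a probability space. Let $\mathscr N$ be the set of nonexpansive mappings $A:K\to K$ with bounded range, and put
$$|A|:=\sup_{x\in K}\|Ax\|,\qquad \rho(A,B):=\sup_{x\in K}\|Ax-Bx\|.$$
The metric $\rho$ is complete and satisfies
$$\rho(AB,A'B')\le\rho(A,A')+\rho(B,B').\tag{1.1}$$

Let $\mathscr N_\Omega$ consist of all $T:\Omega\to\mathscr N$ such that $\sup_\omega|T(\omega)|<\infty$ and $\omega\mapsto T(\omega)x$ is strongly measurable for every $x\in K$. The *mean* of $T$ is the mapping $\widetilde Tx:=\int_\Omega T(\omega)x\,d\mu(\omega)$. The *weak* and the *strong* topologies of $\mathscr N_\Omega$ are given, respectively, by
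$$\rho_\Omega(T,S):=\rho(\widetilde T,\widetilde S)\quad\text{and}\quad d_\Omega(T,S):=\sup_\omega\rho(T(\omega),S(\omega)).$$
Note that $\rho_\Omega\le d_\Omega$. The stochastic feasibility problem asks for an *almost common fixed point* of $T$, that is, a point $x$ with $T(\omega)x=x$ for almost all $\omega$. Every such point is fixed by $\widetilde T$, and the method we study is the iteration of $\widetilde T$.

For any $F\subset K$, let $\mathscr N^{(F)}$ be the set of members of $\mathscr N$ which fix each point of $F$. Thus $\mathscr N^{(\emptyset)}=\mathscr N$, and $\mathscr N^{(F)}$ is nonempty whenever $K$ is bounded. A *nonexpansive retract* of a set is the range of an idempotent nonexpansive self-mapping of that set.

Generic and porosity results for powers of nonexpansive mappings go back to De Blasi and Myjak [6, 7]. Reich and Zaslavski treated infinite products [14, 16], including products of affine mappings [15]. Measurable families were studied by Gabour, Reich and Zaslavski [9] for bounded $K$, and by Barshad, Reich and Zaslavski [2] in general. By [2, Theorem 2.1], the powers of a generic mean converge uniformly to a constant. By [2, Theorem 2.5], for a generic family with values in $\mathscr N^{(F)}$ they converge to a retraction onto $F$, provided that $F$ is a bounded convex nonexpansive retract of $K$. The same authors obtained $\sigma$-porosity results for such problems in [3]. For mappings with unbounded range, see [1].

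As far as we know, the earlier theorems with a prescribed set $F$ assume that a retraction onto $F$ is available. Outside Hilbert space this is a severe restriction [11]. We replace it by a condition which is both necessary and sufficient, and which always holds in reflexive spaces. We do so for a much wider range of constraints.

Call a nonempty set $\mathscr S\subset\mathscr N$ *admissible* if it is convex, closed under composition, and closed in $\mathscr N$ for the topology of pointwise norm convergence. The following classes and their intersections are admissible whenever they are nonempty:

- the classes $\mathscr N^{(F)}$;
- the affine members of $\mathscr N$;
- the members which preserve the order defined by a closed convex cone;
- the members which leave a given closed convex set invariant.

Write $\mathscr S^1:=\mathscr S\cup\{I\}$, where $I$ is the identity. We say that $Q\in\mathscr S$ is *rigid* if
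$$QCQ=Q\quad\text{for all }C\in\mathscr S^1,$$
and we denote the set of rigid elements by $\mathscr R$. For example, the rigid elements of $\mathscr N$ are the constant mappings. The identity $QCQ=Q$ is familiar from Hamana's theory of injective envelopes [10] and from the theory of compact convex semigroups [12, 17].

Let $\mathscr S_\Omega$ be the set of $T\in\mathscr N_\Omega$ with $T(\omega)\in\mathscr S$ for almost all $\omega$. We also use two spaces of sequences $\mathbf T=\{T_n\}_{n=1}^\infty\subset\mathscr S_\Omega$:

- $\mathscr M^B(\mathscr S)$ consists of those with $\sup_n|\widetilde T_n|<\infty$, and carries the pseudo-metric $\rho_\infty(\mathbf T,\mathbf S):=\sup_n\rho_\Omega(T_n,S_n)$;
- $\mathscr M^b(\mathscr S)$ consists of those with $\sup_{n,\omega}|T_n(\omega)|<\infty$, and carries the metric $d_\infty(\mathbf T,\mathbf S):=\sup_nd_\Omega(T_n,S_n)$.

For $r:\mathbb N\to\mathbb N$, where $\mathbb N=\{1,2,\dots\}$, set $W_n(\mathbf T,r):=\widetilde T_{r(n)}\cdots\widetilde T_{r(1)}$.

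Finally, a subset $E$ of a pseudo-metric space is *porous of order $p$* if there is $\alpha>0$ such that every open ball of radius $t\in(0,1]$ contains an open ball of radius $\alpha t^p$ disjoint from $E$. A countable union of such sets is *$\sigma$-porous of order $p$*. It is meager. For $p=1$ these are the usual notions, and we omit the order.

## 2. Statements of the main results

The first two theorems form the dichotomy. All the results of this section are proved in Section 4.

**Theorem 2.1.** *Let $\mathscr S$ be an admissible class which has a rigid element. Let $\mathscr F$ be the set of all $S\in\mathscr S_\Omega$ for which $\{\widetilde S^n\}$ converges uniformly on $K$ to a rigid element $Q_S$. Then $\mathscr S_\Omega\setminus\mathscr F$ is $\sigma$-porous with respect to both $\rho_\Omega$ and $d_\Omega$, and $\mathscr F$ is a countable intersection of weakly open and strongly dense subsets of $\mathscr S_\Omega$. Each $S\in\mathscr F$ has the following properties.*

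*(1) $Q_S$ is a nonexpansive retraction onto the fixed point set of $\widetilde S$. This set contains all almost common fixed points of $S$.*

*(2) For every $\varepsilon>0$, there are $N\in\mathbb N$ and a weak neighborhood $U$ of $S$ in $\mathscr S_\Omega$ such that*
$$\rho(\widetilde R_n\cdots\widetilde R_1,Q_S)<\varepsilon\quad\text{for all }n\ge N\text{ and }R_1,\dots,R_n\in U.$$

**Theorem 2.2.** *Let $\mathscr S$ be an admissible class with no rigid element. Then the set of $S\in\mathscr S_\Omega$ for which $\{\widetilde S^n\}$ converges uniformly on $K$ is meager in both the weak and the strong topologies. If $K$ is separable, the same is true with pointwise convergence in place of uniform convergence.*

**Theorem 2.3.** *An admissible class $\mathscr S$ has a rigid element in each of the following cases.*

*(i) Some member of $\mathscr S$ has relatively weakly compact range. This is always so if $X$ is reflexive.*

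*(ii) $\mathscr S=\mathscr N^{(F)}$, $X$ is a subspace of a dual Banach space $Y^*$, and $K$ is a nonexpansive retract of a weak\* closed convex subset of $Y^*$.*

*(iii) $\mathscr S=\mathscr N^{(F)}$, where $F$ is a bounded nonexpansive retract of $K$.*

Case (ii) covers weak\* closed convex subsets of $\ell_1$ and $\ell_\infty$. It also covers the unit ball of $L_1[0,1]$, since this space is the range of a norm one projection on its bidual.

For a prescribed set of fixed points we can identify the limit.

**Corollary 2.4.** *Let $F\subset K$ be any set with $\mathscr N^{(F)}\neq\emptyset$, and suppose that $\mathscr S=\mathscr N^{(F)}$ satisfies one of (i)–(iii). Then, for all $S\in\mathscr S_\Omega$ outside a set which is $\sigma$-porous for both $\rho_\Omega$ and $d_\Omega$, the powers $\widetilde S^n$ converge uniformly to a nonexpansive retraction onto a set $E_S$. This set is minimal among the nonexpansive retracts of $K$ containing $F$. Any two of the sets $E_S$ are isometric by an isometry which fixes $F$ pointwise.*

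*If, in addition, $X$ is strictly convex and $F\ne\emptyset$, then $E_S$ is the smallest nonexpansive retract containing $F$, and it equals the set of almost common fixed points of $S$.*

For $F=\emptyset$, the set $E_S$ is a singleton, and we recover [2, Theorem 2.1]. (The families whose mean has a fixed point are strongly dense, so the two spaces in that theorem coincide.) In case (iii) we have $E_S=F$, and we recover [2, Theorem 2.5] without the convexity of $F$.

We next turn to unrestricted products.

**Theorem 2.5.** *Let $Q$ be a rigid element of an admissible class $\mathscr S$, and let $(\mathscr Z,d)$ be either $(\mathscr M^B(\mathscr S),\rho_\infty)$ or $(\mathscr M^b(\mathscr S),d_\infty)$. There is a set $\mathscr G\subset\mathscr Z$, a countable intersection of $\rho_\infty$-open and $d$-dense sets, whose complement is $\sigma$-porous of order $2$, and is $\sigma$-porous if $\mathscr R$ is convex. Each $\mathbf S\in\mathscr G$ has the following properties.*

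*(1) For every $r:\mathbb N\to\mathbb N$, the mappings $QW_n(\mathbf S,r)$ converge uniformly to a rigid retraction $P_r$ onto $Q(K)$.*

*(2) For every $\varepsilon>0$, there are $N\in\mathbb N$ and a $\rho_\infty$-neighborhood $U$ of $\mathbf S$ in $\mathscr Z$ such that*
$$\rho\big(W_n(\mathbf T,r),\,W_n(\mathbf T,r)P_r\big)<\varepsilon\quad\text{for all }\mathbf T\in U,\ r:\mathbb N\to\mathbb N\text{ and }n\ge N.$$

For $\mathscr S=\mathscr N$, the mapping $P_r$ is constant, and (2) is the weak ergodic property of [2, Theorem 2.4]. If all members of $\mathscr S$ fix $Q(K)$ pointwise, then (2) gives stable convergence of the products to $P_r$, as in [2, Theorem 2.7]. In the settings of both of those theorems $\mathscr R$ is convex (see Lemma 3.2(e)), so the exceptional set is $\sigma$-porous.

Our last theorem shows that the alternative in Theorem 2.2 does occur.

**Theorem 2.6.** *(1) The closed unit ball $K$ of the space $c$ of convergent sequences has a nonempty closed convex subset $F$ such that $\mathscr N^{(F)}$ has no rigid element.*

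*(2) Every nonreflexive Banach space admits an equivalent norm, a separable bounded closed convex subset $K$, and an admissible class on $K$ with no rigid element.*

*In both cases the mean of a generic family has a divergent orbit.*

Thus $X$ is reflexive if and only if generic uniform convergence holds for every equivalent norm, every $K$ and every admissible class.

## 3. Auxiliary results

Fix an admissible class $\mathscr S$. Let $(\mathscr Z,d)$ be one of the four spaces
$$(\mathscr S_\Omega,\rho_\Omega),\quad(\mathscr S_\Omega,d_\Omega),\quad(\mathscr M^B(\mathscr S),\rho_\infty),\quad(\mathscr M^b(\mathscr S),d_\infty).$$
For $T\in\mathscr Z$, let $|T|_d$ stand for $|\widetilde T|$, $\sup_\omega|T(\omega)|$, $\sup_n|\widetilde T_n|$ and $\sup_{n,\omega}|T_n(\omega)|$, respectively. This function is $1$-Lipschitz with respect to $d$.

Given $G\in\mathscr S$ and $\gamma\in(0,1)$, we define $(1-\gamma)T+\gamma G\in\mathscr Z$ by forming this convex combination for each $\omega$ and, in the case of sequences, for each $n$. This operation commutes with taking means, and
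$$d\big(T,(1-\gamma)T+\gamma G\big)\le\gamma(|T|_d+|G|).\tag{3.1}$$

**Lemma 3.1.** *If $T\in\mathscr S_\Omega$, then $\widetilde T\in\mathscr S$. All four spaces $(\mathscr Z,d)$ are complete.*

*Proof.* The mapping $\widetilde T$ is nonexpansive and has bounded range. For $x_1,\dots,x_k\in K$, the set $\{(Ax_1,\dots,Ax_k):A\in\mathscr S\}\subset K^k$ is convex. By the separation theorem, its closure contains $(\widetilde Tx_1,\dots,\widetilde Tx_k)$. Hence $\widetilde T$ belongs to $\mathscr N$ and to the pointwise closure of $\mathscr S$. Thus $\widetilde T\in\mathscr S$.

The space $(\mathscr S,\rho)$ is complete. Taking means preserves distances and maps $(\mathscr S_\Omega,\rho_\Omega)$ onto $\mathscr S$, and $(\mathscr M^B(\mathscr S),\rho_\infty)$ onto the space of bounded sequences in $\mathscr S$. So these two spaces are complete. The other two are complete because uniform limits preserve boundedness and strong measurability, and countable unions of null sets are null. □

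### 3.1. Auxiliary results for Theorems 2.1 and 2.5

In this subsection we assume that $\mathscr R\ne\emptyset$. For $A\in\mathscr S$, put
$$\Delta(A):=\inf\{\rho(A,R):R\in\mathscr R\}.$$

**Lemma 3.2.** *Let $Q,R\in\mathscr R$, $A,B\in\mathscr S$ and $C,C'\in\mathscr S^1$.*

*(a) The set $\mathscr R$ is $\rho$-closed, and $CQC'\in\mathscr R$.*

*(b) $\Delta(CAC')\le\Delta(A)$.*

*(c) $\rho(ACB,Q)\le\rho(A,Q)+\rho(B,Q)$.*

*(d) $QCR=QR$.*

*(e) If all members of $\mathscr S$ fix $E:=Q(K)$ pointwise, then $\mathscr R=\{A\in\mathscr S:A(K)\subset E\}$. In particular, $\mathscr R$ is then convex whenever $E$ is.*

*Proof.* Closedness follows from (1.1). For $D\in\mathscr S^1$ we have
$$(CQC')D(CQC')=C\,Q(C'DC)Q\,C'=CQC'.$$
This proves (a). Part (b) follows because $\rho(CAC',CQC')\le\rho(A,Q)$. For (c), write $Q=QCQ$ and use (1.1). For (d), note that
$$QCR=QC(RQR)=(QCRQ)R=QR.$$
In (e), a member of $\mathscr S$ with range in $E$ is evidently rigid. Conversely, $R=RQR=QR$ has range in $E$. □

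The proofs in [2] use a perturbation $(1-\gamma)A+\gamma Q$ which reduces the relevant distance by the factor $1-\gamma$ at each step. The same reasoning applies to $\Delta$ when $\mathscr R$ is convex, but this can fail even in dimension three. Take $K=[-1,1]^3$ with the maximum norm and $F=\{(s,s,|s|):|s|\le1\}$. The retractions $x\mapsto(x_i,x_i,|x_i|)$, $i=1,2$, are rigid in $\mathscr N^{(F)}$. Their midpoint is not idempotent, since it sends $(1,-1,0)$ to $(0,0,1)$ and $(0,0,1)$ to $0$.

The next lemma is our substitute for convexity. It compares an orbit with all the orbits that start at its own images under $Q$. Two-index recursions of a related kind occur in the analysis of Krasnosel'skiĭ–Mann iterations [5].

**Lemma 3.3.** *Let $Q\in\mathscr R$ and $A_0,A_1,\ldots\in\mathscr S$ satisfy $|Q|\le M$ and $|A_n|\le M$. Let $\gamma\in(0,1)$, and put*
$$B_n:=(1-\gamma)A_n+\gamma Q,\qquad W_n:=B_n\cdots B_0.$$
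*Suppose that $j\in\mathbb N$ and $\eta\ge0$ satisfy*
$$\rho(QW_n,QW_m)\le\eta\quad\text{whenever }|n-m|<j.\tag{3.2}$$
*Then, with $\beta:=1-(1-\gamma)^j$,*
$$\Delta(W_n)\le\eta+2M(1-\gamma\beta)^n\quad\text{for all }n\ge0.$$

*Proof.* Put $V_0:=I$ and $V_n:=B_n\cdots B_1$ for $n\ge1$. Fix $x\in K$ and define
$$x_n:=W_nx,\qquad q_n:=Qx_n,\qquad f_n(m):=\|x_n-V_nq_m\|\qquad(n,m\ge0).$$
Rigidity gives $QV_nq_m=q_m$. Therefore
$$\|q_n-q_m\|\le f_n(m).\tag{3.3}$$
Applying $B_{n+1}$ to the points $x_n$ and $V_nq_m$, we also obtain
$$f_{n+1}(m)\le(1-\gamma)f_n(m)+\gamma\|q_n-q_m\|.\tag{3.4}$$
By (3.3) and (3.4), $f_n(m)$ is nonincreasing in $n$. Moreover, $f_0(m)\le2M$. Set
$$h_n:=\sup_{m\ge n}\max\{f_n(m)-\eta,0\}.$$
We claim that
$$\|q_n-q_m\|\le\eta+(1-\beta)h_n\quad\text{for all }m\ge n.\tag{3.5}$$
If $m<n+j$, this follows from (3.2). Let $m\ge n+j$. For $l=n,\dots,n+j-1$, inequalities (3.2) and (3.4) give
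$$f_{l+1}(n)-\eta\le(1-\gamma)(f_l(n)-\eta).$$
Using (3.3) with the two indices interchanged, and then monotonicity, we get
$$\|q_m-q_n\|\le f_m(n)\le f_{n+j}(n)\le\eta+(1-\gamma)^j(f_n(n)-\eta)\le\eta+(1-\beta)h_n.$$
This proves (3.5).

Substituting (3.5) into (3.4), we find that for $m\ge n+1$,
$$f_{n+1}(m)-\eta\le(1-\gamma)h_n+\gamma(1-\beta)h_n=(1-\gamma\beta)h_n.$$
Hence $h_n\le2M(1-\gamma\beta)^n$, and so
$$\|W_nx-V_nQW_nx\|=f_n(n)\le\eta+2M(1-\gamma\beta)^n.$$
The point $x$ was arbitrary, and $V_nQW_n\in\mathscr R$ by Lemma 3.2(a). □

Condition (3.2) always holds with $j=1$ and $\eta=0$, which gives decay on the time scale $\gamma^{-2}$. Porosity of order one requires the time scale $\gamma^{-1}$. For powers we reach it by choosing $Q$ almost invariant under $A$.

**Lemma 3.4.** *Let $Q_0\in\mathscr R$, $M\ge\max\{1,|Q_0|\}$ and $\varepsilon\in(0,1]$. There is $L=L(M,\varepsilon)\ge1$ such that the following statements hold for every $\gamma\in(0,1)$.*

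*(a) If $A\in\mathscr S$ and $|A|\le M$, then there are $Q\in\mathscr R$ with $|Q|\le M$ and a positive integer $N\le L/\gamma$ such that*
$$\Delta\big(((1-\gamma)A+\gamma Q)^N\big)\le\varepsilon/2.$$

*(b) Let $p=2$, or let $p=1$ and $\mathscr R$ be convex. There is a positive integer $N\le L/\gamma^p$ such that $\Delta(W)\le\varepsilon/2$ for every product $W$ of $N$ mappings of the form $(1-\gamma)A+\gamma Q_0$, with $A\in\mathscr S$ and $|A|\le M$. The mapping $A$ may vary from factor to factor.*

*Proof.* Put
$$\theta:=\frac{\varepsilon}{16M},\qquad L_0:=\frac2\theta\log\frac{8M}{\varepsilon},\qquad L:=L_0+2.$$

(a) Choose an integer $k\ge1/\gamma$ and define
$$G:=\frac1k\sum_{i=0}^{k-1}Q_0A^i\in\mathscr S,\qquad Q:=Q_0G,\qquad B:=(1-\gamma)A+\gamma Q.$$
Then $Q\in\mathscr R$ and $|Q|\le M$. Since $GA-G=(Q_0A^k-Q_0)/k$, we have $\rho(QA,Q)\le2M\gamma$. Also $\rho(B,A)\le2M\gamma$. Hence $\rho(QB,Q)\le4M\gamma$, and
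$$\rho(QB^n,QB^m)\le4M\gamma|n-m|.$$
Thus (3.2) holds for the constant sequence $A_n=A$, with $j=\lceil\theta/\gamma\rceil$ and $\eta=4M\theta=\varepsilon/4$. For this $j$ we have $\beta\ge1-e^{-\theta}\ge\theta/2$. With $n=\lceil L_0/\gamma\rceil$, Lemma 3.3 yields
$$\Delta(B^{n+1})\le\varepsilon/4+2Me^{-\theta L_0/2}=\varepsilon/2.$$
Take $N=n+1\le L/\gamma$.

(b) A product $W$ of $n+1$ factors of the stated form satisfies $\Delta(W)\le2M(1-\gamma^p)^n$. For $p=2$, this is Lemma 3.3 with $j=1$ and $\eta=0$. If $\mathscr R$ is convex, then so is the function $\Delta$. Each factor then satisfies $\Delta\le2M$, and Lemma 3.2 gives, for $V\in\mathscr S$,
$$\Delta\big((1-\gamma)AV+\gamma Q_0V\big)\le(1-\gamma)\Delta(AV)\le(1-\gamma)\Delta(V).$$
This proves the estimate for $p=1$. In both cases, take $N=\lceil L_0/\gamma^p\rceil+1$. □

For $T\in\mathscr Z$, define
$$\Delta_n(T):=\begin{cases}\Delta(\widetilde T^n)&\text{if }\mathscr Z=\mathscr S_\Omega,\\ \sup_r\Delta(W_n(T,r))&\text{if }\mathscr Z\text{ is a space of sequences.}\end{cases}$$
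Let $\mathscr D_\varepsilon$ be the set of $T\in\mathscr Z$ such that $\Delta_n(T)<\varepsilon$ for some $n$. By (1.1), the function $\Delta_n$ is $n$-Lipschitz with respect to $\rho_\Omega$ or $\rho_\infty$, as appropriate, and hence with respect to $d$. In particular, $\mathscr D_\varepsilon$ is open for $\rho_\Omega$ or $\rho_\infty$.

**Lemma 3.5.** *Let $\varepsilon\in(0,1]$. Put $p=1$ if $\mathscr Z=\mathscr S_\Omega$ or if $\mathscr R$ is convex, and $p=2$ otherwise. Then $\mathscr D_\varepsilon$ is dense in $(\mathscr Z,d)$, and its complement is $\sigma$-porous of order $p$.*

*Proof.* Fix $Q_0\in\mathscr R$. The complement of $\mathscr D_\varepsilon$ is the union, over all integers $M\ge\max\{1,|Q_0|\}$, of the sets
$$E_M:=\{T\in\mathscr Z\setminus\mathscr D_\varepsilon:|T|_d\le M-1\}.$$
Consider the open ball with center $T\in\mathscr Z$ and radius $t\in(0,1]$. If $|T|_d>M$, this ball misses $E_M$.

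Otherwise, put $\gamma=t/(4M)$. By Lemma 3.4, there are $Q\in\mathscr R$ with $|Q|\le M$ and $N\le L/\gamma^p$ such that $T':=(1-\gamma)T+\gamma Q$ satisfies $\Delta_N(T')\le\varepsilon/2$. By (3.1), $d(T,T')\le t/2$. Since $\Delta_N$ is $N$-Lipschitz, the open ball with center $T'$ and radius
$$\frac{\varepsilon\gamma^p}{2L}=\frac{\varepsilon}{2L(4M)^p}\,t^p\le\frac t2$$
lies in $\mathscr D_\varepsilon$. It also lies in the original ball. Hence $E_M$ is porous of order $p$. Density follows by taking $M\ge|T|_d$. □

### 3.2. An auxiliary result for Theorem 2.3

The following fact about compact convex semigroups is known [12, 17], and we include its short proof. Bruck [4] introduced the use of minimal elements of pointwise compact sets of mappings to construct nonexpansive retractions.

**Lemma 3.6.** *Let $H$ be a convex subset of a Hausdorff locally convex space. Let $\mathscr T$ be a nonempty convex set of self-mappings of $H$ which is closed under composition and compact for pointwise convergence. Then there is $Q\in\mathscr T$ with $Q^2=Q$ and $QCQ=Q$ for all $C\in\mathscr T$.*

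*Proof.* By compactness and Zorn's lemma, there is a minimal set $\mathscr L$ among the nonempty compact convex subsets of $\mathscr T$ satisfying $\mathscr T\mathscr L\subset\mathscr L$. Fix $V\in\mathscr L$. The mapping $C\mapsto CV$ is a continuous affine self-mapping of $\mathscr L$. By the Markov–Kakutani theorem, the set $\{C\in\mathscr L:CV=C\}$ is nonempty. It is compact, convex and invariant under composition on the left with members of $\mathscr T$, so it equals $\mathscr L$.

Thus $QV=Q$ for all $Q,V\in\mathscr L$. Choose any $Q\in\mathscr L$, and take $V=Q$ and $V=CQ$. □

## 4. Proofs of the main results

**Proof of Theorem 2.1.** We show that $\mathscr F=\bigcap_{q\in\mathbb N}\mathscr D_{1/q}$. The assertions about the size of $\mathscr F$ then follow from Lemma 3.5.

It is clear that $\mathscr F$ is contained in this intersection. Conversely, let $S$ belong to the intersection, and put $A=\widetilde S$. For each $q$, there are $k\in\mathbb N$ and $R\in\mathscr R$ with $\rho(A^k,R)<1/q$. By Lemma 3.2(c),
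$$\rho(A^n,R)=\rho(A^kA^{n-2k}A^k,R)<2/q\quad\text{for all }n\ge2k.$$
Hence $\{A^n\}$ is a Cauchy sequence, and its limit $Q_S\in\mathscr S$ satisfies $\Delta(Q_S)=0$. Since $\mathscr R$ is closed, $S\in\mathscr F$.

We have $AQ_S=Q_S$, and every fixed point of $A$ is fixed by $Q_S$. This proves (1).

To prove (2), choose $k$ with $\rho(A^k,Q_S)<\varepsilon/4$. Let $U$ be the open $\rho_\Omega$-ball of radius $\varepsilon/(4k)$ about $S$, and put $N=2k$. By (1.1), any product of $k$ means of elements of $U$ is at distance less than $\varepsilon/2$ from $Q_S$. For $n\ge N$, apply Lemma 3.2(c) to the first $k$ and the last $k$ factors of $\widetilde R_n\cdots\widetilde R_1$. □

**Proof of Theorem 2.2.** We treat both assertions together. For uniform convergence, let $K_i=K$ for all $i\in\mathbb N$. For pointwise convergence, let the $K_i$ be singletons whose union is dense in $K$. Fix one of the two topologies, and suppose that the set $\mathscr C$ of families with the convergence property in question is not meager. We construct a rigid element.

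We start with the classical Osgood–Baire argument. For $i,q,N\in\mathbb N$, the set
$$Z(i,q,N):=\{S\in\mathscr S_\Omega:\|\widetilde S^nx-\widetilde S^mx\|\le1/q\text{ for all }x\in K_i\text{ and }n,m\ge N\}$$
is closed by (1.1), so its boundary is nowhere dense. Choose $S\in\mathscr C$ outside all these boundaries. Put $A=\widetilde S$ and $Qx=\lim_nA^nx$. Then $Q$ is nonexpansive and $|Q|\le|A|$. Hence $Q\in\mathscr S$, and $AQ=Q$.

Let $C\in\mathscr S^1$ and put $G:=QC\in\mathscr S$. Fix $i$, $q$ and $x\in K_i$. There is $N$ with $S\in Z(i,q,N)$, and $S$ is an interior point of this set. By (3.1), we may choose $\gamma\in(0,1)$ so small that $(1-\gamma)S+\gamma G\in Z(i,q,N)$ and that the mean $B=(1-\gamma)A+\gamma G$ satisfies $\rho(B^N,A^N)\le1/q$. For $n\ge N$, we then have
$$\|B^nx-Qx\|\le\|B^nx-B^Nx\|+\|B^Nx-A^Nx\|+\|A^Nx-Qx\|\le3/q.\tag{4.1}$$

The point $z:=GQx=QCQx$ is fixed by $A$. Therefore, for $n\ge N$,
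$$
\begin{aligned}
\|B^{n+1}x-z\|&\le(1-\gamma)\|AB^nx-Az\|+\gamma\|GB^nx-GQx\|\\
&\le(1-\gamma)\|B^nx-z\|+3\gamma/q.
\end{aligned}
$$
It follows that $\limsup_n\|B^nx-z\|\le3/q$. Together with (4.1), this gives $\|QCQx-Qx\|\le6/q$. Since $q$ is arbitrary, $QCQ=Q$ on $\bigcup_iK_i$, and by continuity on $K$. Thus $Q$ is rigid, contrary to the hypothesis. □

**Proof of Theorem 2.3.** (i) Let $A_0\in\mathscr S$ have relatively weakly compact range. By Krein's theorem, the closed convex hull $K_0\subset K$ of this range is weakly compact. Put
$$\mathscr T:=\{C\in\mathscr S:C(K)\subset K_0\}.$$
This set is nonempty and convex, and $\mathscr T\mathscr S\subset\mathscr T$.

A pointwise norm limit of a net in $\mathscr T$ is nonexpansive and has range in $K_0$, so it belongs to $\mathscr T$. Thus $\mathscr T$ is a closed convex subset of the locally convex space $X^K$, and hence is weakly closed. The weak topology of $X^K$ is the product of the weak topologies. By Tychonoff's theorem, $\mathscr T\subset K_0^K$ is compact for pointwise weak convergence.

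Let $Q\in\mathscr T$ be given by Lemma 3.6. For $C\in\mathscr S$ we have $QC\in\mathscr T$, and so $QCQ=Q(QC)Q=Q$. Hence $Q$ is rigid.

(ii) If $F=\emptyset$, any constant mapping is rigid. Otherwise fix $u\in F$. Let $H\subset Y^*$ be weak\* closed and convex, and let $P:H\to K$ be a nonexpansive retraction. Let $\mathscr T$ be the convex semigroup of all nonexpansive self-mappings of $H$ which fix $F$ pointwise. It contains the identity, and its members satisfy $\|Cx-u\|\le\|x-u\|$. By the theorems of Alaoglu and Tychonoff and the weak\* lower semicontinuity of the norm, $\mathscr T$ is compact for pointwise weak\* convergence.

Let $\widehat Q\in\mathscr T$ be given by Lemma 3.6. Choose $A_0\in\mathscr S$ and put $Q:=P\widehat QA_0$. This mapping is nonexpansive, has bounded range and fixes $F$, so $Q\in\mathscr S$. For $C\in\mathscr S^1$ we have $A_0CP\in\mathscr T$, and therefore
$$QCQ=P\,\widehat Q(A_0CP)\widehat Q\,A_0=Q.$$

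(iii) Any nonexpansive retraction of $K$ onto $F$ is rigid in $\mathscr N^{(F)}$. □

**Proof of Corollary 2.4.** By Theorem 2.3, Theorem 2.1 applies. Let $S\in\mathscr F$, $Q=Q_S$ and $E_S=Q(K)\supset F$.

Suppose that $P$ is a nonexpansive retraction of $K$ onto a set $E'$ with $F\subset E'\subset E_S$. Then $P\in\mathscr N^{(F)}$ and $QP=P$. Hence $Q=QPQ=PQ$, so $E'=E_S$. This proves minimality.

If $R$ is another rigid element, then $QRQ=Q$ and $RQR=R$. Thus $R:Q(K)\to R(K)$ and $Q:R(K)\to Q(K)$ are mutually inverse. Both are nonexpansive and fix $F$, so they are the required isometries.

Now let $X$ be strictly convex and let $u\in F$. Take $y\in E_S$ and $C\in\mathscr N^{(F)}$. Applying rigidity to $(Q+C)/2$, we get $y=Q((y+Cy)/2)$. Consequently,
$$\|Cy-u\|\le\|y-u\|\le\Big\|\frac{(y-u)+(Cy-u)}2\Big\|.$$
Strict convexity forces $Cy=y$. Thus every member of $\mathscr N^{(F)}$ fixes $E_S$ pointwise. Together with Theorem 2.1(1), this identifies $E_S$ with the set of almost common fixed points of $S$.

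Finally, let $P$ be a nonexpansive retraction onto any set containing $F$. Then $PQ\in\mathscr N^{(F)}$ fixes $E_S$, so $E_S\subset P(K)$. □

**Proof of Theorem 2.5.** Put $\mathscr G=\bigcap_{q\in\mathbb N}\mathscr D_{1/q}$. Lemma 3.5 gives the assertions about the size of $\mathscr G$.

Let $\mathbf S\in\mathscr G$ and $\delta>0$, and choose $N$ with $\Delta_N(\mathbf S)<\delta$. Given $r$, choose $R\in\mathscr R$ with $\rho(W_N(\mathbf S,r),R)<\delta$. For $n\ge N$, write $W_n(\mathbf S,r)=CW_N(\mathbf S,r)$ with $C\in\mathscr S^1$. By Lemma 3.2(d),
$$\rho(QW_n(\mathbf S,r),QR)=\rho(QCW_N(\mathbf S,r),QCR)<\delta.$$
Since $\delta$ is arbitrary, the rigid mappings $QW_n(\mathbf S,r)$ converge uniformly to a rigid mapping $P_r$, and $\rho(P_r,QR)\le\delta$. Each of these mappings is a retraction onto the closed set $Q(K)$, so $P_r$ is one as well. This proves (1).

Now let $\rho_\infty(\mathbf T,\mathbf S)<\delta/N$ and put $V=W_N(\mathbf T,r)$. Then $\rho(V,R)<2\delta$. Since $R=RQR$,
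$$\rho(V,VP_r)\le\rho(V,R)+\rho(RQR,RP_r)+\rho(RP_r,VP_r)<5\delta.$$
Further nonexpansive factors on the left preserve this bound. Neither $N$ nor the neighborhood of $\mathbf S$ depends on $r$. Taking $\delta=\varepsilon/5$ proves (2). □

**Proof of Theorem 2.6.** (1) Let
$$F:=\{x\in K:\lim_nx_n=0\text{ and }x_{3k-2}+x_{3k-1}=0\text{ for all }k\in\mathbb N\},$$
and denote the unit vectors by $e_n$. We first make two observations about any $C\in\mathscr N^{(F)}$ and any $x$ with $\|x\|\le1/2$.

For $s=\pm1$, the point $se_{3k}\in F$ is at distance $1-sx_{3k}$ from $x$. Hence $1-s(Cx)_{3k}\le1-sx_{3k}$ for both signs, and
$$(Cx)_{3k}=x_{3k}.\tag{4.2}$$
If, in addition, $x_{3k-2}=t=-x_{3k-1}$, then $s(e_{3k-2}-e_{3k-1})\in F$ is at distance $1-st$ from $x$. Hence $1-s(Cx)_{3k-2}\le1-st$ and $1+s(Cx)_{3k-1}\le1-st$ for both signs, so that
$$(Cx)_{3k-2}=t=-(Cx)_{3k-1}.\tag{4.3}$$

Suppose that $Q$ is rigid, and put $y=Q(1/2,1/2,\dots)$. Since $0\in F$, we have $\|y\|\le1/2$. By (4.2), $y_{3k}=1/2$ for all $k$, so $\lim_ny_n=1/2$.

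Let $P_k$ replace the coordinate $x_{3k-1}$ by $-x_{3k-2}$ and leave the other coordinates unchanged. Then $P_k\in\mathscr N^{(F)}$, so $y=QP_ky$. Applying (4.3) with $C=Q$ and $x=P_ky$, we get $y_{3k-2}+y_{3k-1}=0$ for every $k$. Thus $\lim_ny_n=0$, a contradiction.

(2) We use two published theorems. By Pełczyński [13], a nonreflexive Banach space $X$ has a nonreflexive closed subspace $Y$ with a Schauder basis. By Fonf, Lin and Wojtaszczyk [8], every such $Y$ carries a power-bounded linear operator $\Lambda$ whose Cesàro means fail to converge at some point.

Put $b=\sup_{n\ge0}\|\Lambda^n\|$ and $\|y\|_1=\sup_{n\ge0}\|\Lambda^ny\|$ for $y\in Y$. The formula
$$\|x\|':=\inf_{y\in Y}\big(\|y\|_1+b\|x-y\|\big)$$
defines an equivalent norm on $X$ which extends $\|\cdot\|_1$. Let $K$ be the closed unit ball of $(Y,\|\cdot\|_1)$. It is separable, and $\Lambda|_K\in\mathscr N$ for the new norm.

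Let $\mathscr S$ be the pointwise closure in $\mathscr N$ of the convex hull of $\{\Lambda^n|_K:n\ge1\}$. This convex hull is a commutative semigroup, and composition in $\mathscr N$ is jointly continuous for pointwise convergence. Therefore $\mathscr S$ is admissible and commutative.

If $Q\in\mathscr S$ were rigid, then $\Lambda Q=\Lambda Q^2=Q\Lambda Q=Q$. For $y\in K$, the vector $y-Qy$ lies in the closure of $(I-\Lambda)Y$, because every $y-\Lambda^ny$ does. The Cesàro means of $\Lambda$ tend to zero on this closure. They would therefore converge at every $y\in K$, with limit $Qy$, and hence on all of $Y$. This contradicts the choice of $\Lambda$.

In both parts $K$ is separable, so the last assertion follows from Theorem 2.2. □

**Remark 4.1.** Without strict convexity, the set $E_S$ in Corollary 2.4 may be nonconvex and may depend on $S$. Let $K=\{(s,t):|s|+|t|\le1\}$ with the maximum norm, and let $F=\{(-1,0),(1,0)\}$. The distances from $(s,t)\in K$ to these two points are $1+s$ and $1-s$, so every member of $\mathscr N^{(F)}$ preserves the first coordinate. Hence $(s,t)\mapsto(s,\varphi(s))$ is rigid for every $1$-Lipschitz function $\varphi$ on $[-1,1]$ with $\varphi(\pm1)=0$. Every such graph occurs as $E_S$ for a constant family $S$.

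**Remark 4.2.** For powers, Theorem 2.1 gives $\sigma$-porosity whenever a rigid element exists. For unrestricted products with nonconvex $\mathscr R$, Theorem 2.5 gives only $\sigma$-porosity of order $2$. We do not know whether this order can always be lowered to $1$.
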